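# Short Proofs for Gaussian Variational Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian variational scheme of Actor, Gruber, Cyr, and Trask rests on two theorems: an exact quadrature formula and a generalized Galerkin error bound. The quadrature theorem is proved here at full strength from one Taylor expansion, with no induction, matrix inversion formulae, or imported moment identities. The error bound is derived from one identity, with its original constants, under a consistency hypothesis that the original proof uses but the original statement omits. A counterexample with one Gaussian shows that the bound is false without this hypothesis. For Poisson's equation, the bound is recovered in a graph norm without changing the discrete scheme.

## 1. Introduction

Gaussian radial basis functions (GRBFs) make convenient trial functions because their products can be integrated over $\mathbb R^d$ in closed form. Quantum chemistry has relied on this since Boys [5]. Actor, Gruber, Cyr, and Trask [1] use it to build a trainable variational scheme, in which volume integrals are taken over all of $\mathbb R^d$ and boundary values are imposed by penalty. Their Theorem 5.3 assembles the scheme, and their Theorem 4.1 bounds its error. Both are treated here.

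The quadrature proof in [1] starts by computing the product of $n$ Gaussian densities. This is an induction on a quoted two-factor formula, using the Searle and Sherman–Morrison–Woodbury identities. A separate change of variables then produces the Gauss–Hermite weight. The induction can be avoided by completing the square in canonical parameters [6], but that route still tracks normalizing constants and leaves the change of variables to be done. The proof below performs both steps at once and needs no formula for the constant. Its device, centering at the mode and scaling by the curvature, is borrowed from adaptive Gauss–Hermite quadrature [9].

The error bound belongs to the family of Strang lemmas [10]. The closest formulation is that of Di Pietro and Droniou [7, Theorem 10], whose error equation is used below. No new mechanism is claimed for this part, but writing out the equation exposes a term missing from [1].

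The contributions of this note are:

- A short, self-contained proof of both formulae of [1, Theorem 5.3], including the product formula [1, Lemma 5.1], for any dimension, number of factors, and covariances;
- A proof of [1, Theorem 4.1] with the missing term restored, which gives the printed inequality whenever that term vanishes;
- A counterexample showing that [1, Theorem 4.1] cannot be proved in its printed generality;
- A function space setting in which the printed inequality does hold for Poisson's equation.

## 2. The argument at a glance

For $\mathbf m_\ell\in\mathbb R^d$ and symmetric positive definite $\mathbf C_\ell$, let

$$
\phi_\ell(\mathbf x)=(2\pi)^{-d/2}(\det\mathbf C_\ell)^{-1/2}\exp\left(-\tfrac12(\mathbf x-\mathbf m_\ell)^\intercal\mathbf C_\ell^{-1}(\mathbf x-\mathbf m_\ell)\right).
$$

The quadrature theorem needs only one property of these densities:

$$
\nabla\log\phi_\ell(\mathbf x)=\mathbf C_\ell^{-1}(\mathbf m_\ell-\mathbf x).\tag{2.1}
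$$

Summing (2.1) over $\ell$ shows that a product of GRBFs is a multiple of $e^{-|\mathbf y|^2}$ in suitable affine coordinates. Taking tensor products of (2.1) shows that differentiating some of the factors multiplies this weight by a polynomial.

The error bound comes from a similar shift of origin. Subtracting any trial function from the discrete solution gives another solution of the same scheme, with a residual as its load. Stability bounds this difference by the residual.

Three questions remain:

1. What exactly is the residual?
2. How do the affine coordinates yield the two quadrature formulae?
3. Can the boundary part of the residual be dropped?

They are answered in Sections 3, 4, and 5, respectively. Section 6 records the scope of the results, and Appendix A contains the proofs for Section 4.

## 3. The error bound as a consequence of stability

The setting is that of [1, Section 4]. Let $\Omega\subseteq\mathbb R^d$ be a domain with boundary $\Gamma$ and exterior $\Omega^c$. Let $V(\mathbb R^d)$, $V(\Omega)$, $V(\Omega^c)$ be normed function spaces for which restriction from $\mathbb R^d$ does not increase norms. Write $T$ for restriction to $\Omega$, and $V_0(\Omega)$ for the functions with zero trace. The exact solution $u\in V(\Omega)$ satisfies

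$$
u=g\ \text{ on }\Gamma,\qquad B(u,v)=F(v)\quad\forall v\in V_0(\Omega).
$$

For a penalty parameter $\lambda>0$, put

$$
B^\lambda(w,v)=B(w,v)+\lambda\int_\Gamma wv,\qquad F^\lambda(v)=F(v)+\lambda\int_\Gamma gv.
$$

Let $B^c$ and $F^c$ be a bilinear and a linear form which depend only on the restrictions of their arguments to $\Omega^c$. All forms are assumed bounded. Given a finite span $V_h\subset V(\mathbb R^d)$ of GRBFs, the discrete solution $u_h\in V_h$ satisfies $B_h(u_h,v)=F_h(v)$ for all $v\in V_h$, where

$$
B_h(w,v)=B^\lambda(Tw,Tv)+B^c(w,v),\qquad F_h(v)=F^\lambda(Tv)+F^c(v).
$$

The method is *stable* if the map $L_h:V_h\to V_h^*$, $w\mapsto B_h(w,\cdot)$, is invertible. Its stability constant is $C_h=\|L_h^{-1}\|$.

Fix any representative $\pi_hu\in V_h$. Define the exterior residual, its norm, and the boundary residual by

$$
r(v)=B^c(\pi_hu,v)-F^c(v),\qquad \varepsilon_{con}(\Omega^c)=\|r\|_{V(\Omega^c)^*},\qquad \rho(v)=B(u,Tv)-F(Tv).
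$$

Since $u=g$ on $\Gamma$, one has $F^\lambda(Tv)=B^\lambda(u,Tv)-\rho(v)$. Subtracting $B_h(\pi_hu,v)$ from both sides of the discrete equation therefore gives

$$
B_h(u_h-\pi_hu,v)=B^\lambda(u-T\pi_hu,Tv)-(r+\rho)(v)\qquad\forall v\in V_h.\tag{3.1}
$$

**Theorem 3.1.** *If the method is stable, then*

$$
\|u-Tu_h\|_{V(\Omega)}\le\left(1+C_h\|B^\lambda\|\right)\|u-T\pi_hu\|_{V(\Omega)}+C_h\|r+\rho\|_{V_h^*}.\tag{3.2}
$$

*If also $\rho=0$ on $V_h$, then*

$$
\|u-Tu_h\|_{V(\Omega)}\le\left(1+C_h\|B^\lambda\|\right)\|u-T\pi_hu\|_{V(\Omega)}+C_h\,\varepsilon_{con}(\Omega^c).\tag{3.3}
$$

*In either case, a trace inequality $\|v\|_{L^2(\Gamma)}^2\le c\,B(v,v)$ on $V(\Omega)$ implies $\|B^\lambda\|\le(1+c\lambda)\|B\|$.*

*Proof.* Stability applied to (3.1) gives

$$
\|u_h-\pi_hu\|_{V(\mathbb R^d)}\le C_h\left(\|B^\lambda\|\,\|u-T\pi_hu\|_{V(\Omega)}+\|r+\rho\|_{V_h^*}\right).
$$

Since $u-Tu_h=(u-T\pi_hu)-T(u_h-\pi_hu)$, this proves (3.2). Then (3.3) follows from $\|r\|_{V_h^*}\le\varepsilon_{con}(\Omega^c)$. For the last claim, Cauchy–Schwarz gives

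$$
\left|\int_\Gamma wv\right|\le c\,B(w,w)^{1/2}B(v,v)^{1/2}\le c\,\|B\|\,\|w\|\,\|v\|.\qquad\square
$$

**Remark 3.2.** Theorem 4.1 of [1] asserts (3.3) without assuming $\rho=0$. Its proof uses $F^\lambda(Tv)=B^\lambda(u,Tv)$ for all $v\in V(\mathbb R^d)$, which says that $\rho$ vanishes identically. The continuous problem guarantees this only for $v$ with zero trace. When $\Omega=\mathbb R^d$ there is no boundary, so (3.3) holds for every stable method. Bounded domains are examined in Section 5.

## 4. Exact Quadrature

Choose $n=\alpha+\beta\ge1$ GRBFs, with repetitions allowed. Label them $\phi_1,\dots,\phi_n$ so that the first $\beta$ are those to be differentiated. The scheme is assembled from the tensors

$$
\mathbf I^{\alpha,\beta}=\int_{\mathbb R^d}\Big(\prod_{a=\beta+1}^{n}\phi_a\Big)\bigotimes_{b=1}^{\beta}\nabla\phi_b\;d\mathbf x.
$$

Set

$$
P=\prod_{\ell=1}^n\phi_\ell,\qquad Z=\int_{\mathbb R^d}P,\qquad \mathbf C^{-1}=\sum_{\ell=1}^n\mathbf C_\ell^{-1},\qquad \mathbf m=\mathbf C\sum_{\ell=1}^n\mathbf C_\ell^{-1}\mathbf m_\ell.
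$$

Let $\mathbf S$ be the Cholesky factor of $\mathbf C$, so that $\mathbf S\mathbf S^\intercal=\mathbf C$. Let $\mathbf X$ be a random vector with density $P/Z$, and write $\mathbf M^k=\mathbb E[\mathbf X^{\otimes k}]$.

**Lemma 4.1.** *For every $\mathbf y\in\mathbb R^d$,*

$$
P(\mathbf m+\sqrt2\,\mathbf S\mathbf y)=P(\mathbf m)\,e^{-|\mathbf y|^2}.\tag{4.1}
$$

*Hence $\mathbf X=\mathbf m+\sqrt2\,\mathbf S\mathbf Y$, where $\mathbf Y$ has density $\pi^{-d/2}e^{-|\mathbf y|^2}$. In particular, $\mathbf X\sim\mathcal N(\mathbf m,\mathbf C)$.*

The tensor notation of [1] is most easily handled in components.

**Definition 4.2.** For $d\times d$ matrices $\mathbf A_b$ and a tensor $\mathbf K$ of order $\beta$, the even-mode contraction is

$$
\Big(\Big(\bigotimes_{b=1}^\beta\mathbf A_b\Big)\times_E\mathbf K\Big)_{t_1\dots t_\beta}=\sum_{s_1,\dots,s_\beta}\Big(\prod_{b=1}^\beta(\mathbf A_b)_{t_bs_b}\Big)K_{s_1\dots s_\beta}.
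$$

For $J\subseteq\{1,\dots,\beta\}$, let $\mathbf K_J$ carry $\mathbf m_b$ in each slot $b\in J$ and $\mathbf M^{\beta-|J|}$ in the remaining slots:

$$
(\mathbf K_J)_{s_1\dots s_\beta}=\Big(\prod_{b\in J}(\mathbf m_b)_{s_b}\Big)\,\mathbb E\Big[\prod_{b\notin J}X_{s_b}\Big].
$$

This is the tensor written in [1] by means of the permutation $\sigma_J$.

**Theorem 4.3** ([1, Theorem 5.3]). *With the notation above,*

$$
\mathbf I^{\alpha,\beta}=Z\sum_{J\subseteq\{1,\dots,\beta\}}(-1)^{\beta-|J|}\Big(\bigotimes_{b=1}^\beta\mathbf C_b^{-1}\Big)\times_E\mathbf K_J.\tag{4.2}
$$

*Moreover, let $(\mathbf y_k,\omega_k)_{k=1}^N$ be a Gauss–Hermite rule, or any other rule for the weight $e^{-|\mathbf y|^2}$ on $\mathbb R^d$, which is exact on polynomials of degree at most $\beta$. Then*

$$
\mathbf I^{\alpha,\beta}=Z\,\pi^{-d/2}\sum_{k=1}^N\omega_k\bigotimes_{b=1}^\beta\mathbf C_b^{-1}\left(\mathbf m_b-(\sqrt2\,\mathbf S\mathbf y_k+\mathbf m)\right).\tag{4.3}
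$$

Lemma 4.1 and Theorem 4.3 are proved in Appendix A.1.

**Remark 4.4.** The power of $\pi$ in (4.3) is printed as $-n/2$ in [1], where $n$ stands for the dimension. The proof needs no explicit values for $Z$ or $\mathbf M^k$. An implementation does need them, so they are derived in Appendix A.2.

## 5. An Illustration: The Dirichlet Problem

Let $\Omega$ be a bounded Lipschitz domain, and let $f\in L^2(\mathbb R^d)$ be the forcing function, already extended to the whole space. Suppose $u\in H^1(\Omega)$ solves $-\Delta u=f$ in $\Omega$ with $u=g$ on $\Gamma$. The scheme is given by

$$
B_h(w,v)=\int_{\mathbb R^d}\nabla w\cdot\nabla v+\lambda\int_\Gamma wv,\qquad F_h(v)=\int_{\mathbb R^d}fv+\lambda\int_\Gamma gv.\tag{5.1}
$$

It is stable, because $B_h$ is positive definite on the finite-dimensional space $V_h$.

In [1] one takes $V=H^1$ and splits each volume integral in (5.1) between $\Omega$ and $\Omega^c$. Green's formula then gives $\rho(v)=\int_\Gamma v\,\partial_{\mathbf n}u$ for smooth $u$. This is the familiar inconsistency of the penalty method [2]. It is noted in [1, Section 6], where it is argued to disappear under whole-space integration. With this splitting, however, it cannot be dropped.

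**Proposition 5.1.** *With $V=H^1$ and the splitting just described, (3.3) is false in general. For every $\lambda>0$, it fails for some smooth $u$ when $\Omega=(-1,1)$, $g=0$, $V_h$ is spanned by the standard Gaussian density $\phi$, and $\pi_h$ is interpolation at $0$.*

*Proof.* Fix $\psi\in C^\infty(\mathbb R)$ with $\psi(t)=t$ for $t\le\frac12$ and $\psi(t)=0$ for $t\ge1$. For $0<\delta<1$, put

$$
u_\delta(x)=\delta\,\psi\left(\frac{1-x}{\delta}\right),\qquad f_\delta=-u_\delta''.
$$

Then $u_\delta$ vanishes on $[-1,1-\delta]$, while $u_\delta(1)=0$ and $u_\delta'(1)=-1$. So $u_\delta$ solves the Dirichlet problem with forcing $f_\delta$ and $g=0$.

The function $f_\delta$ is smooth on $\mathbb R$ and supported in $[1-\delta,1-\delta/2]\subset\Omega$, so $F^c=0$. Also $\pi_hu_\delta=0$, because $u_\delta(0)=0$. Hence $\varepsilon_{con}(\Omega^c)=0$. The constants $C_h$ and $\|B^\lambda\|$ do not depend on $\delta$, and

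$$
\|u_\delta\|_{H^1(\Omega)}^2=\delta^3\int_0^1\psi^2+\delta\int_0^1(\psi')^2\longrightarrow0\qquad(\delta\to0).
$$

Thus the right side of (3.3) tends to zero. On the other hand, integration by parts gives

$$
F_h(\phi)=-\int_{-1}^1u_\delta''\,\phi=\phi(1)+\int_{-1}^1u_\delta'\,\phi'\longrightarrow\phi(1).
$$

Since $u_h=F_h(\phi)\,\phi/B_h(\phi,\phi)$, the left side of (3.3) tends to $\phi(1)\|\phi\|_{H^1(\Omega)}/B_h(\phi,\phi)>0$. $\square$

This is an instance of an obstruction described by Veeser and Zanotti [11, Remark 2.6]: a quasi-optimal method must depend continuously on the load in the dual energy norm. Here $f_\delta\to0$ in $H^{-1}(\Omega)$, but the discrete solutions do not tend to zero.

The smoothness of GRBFs provides a remedy. If one integrates by parts on $\mathbb R^d$ *before* splitting, then no boundary term appears.

**Corollary 5.2.** *For an open set $D$, let $V(D)=\{v\in H^1(D):\Delta v\in L^2(D)\}$, with $\|v\|_{V(D)}^2=\|v\|_{H^1(D)}^2+\|\Delta v\|_{L^2(D)}^2$. Set*

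$$
B(w,v)=-\int_\Omega v\,\Delta w,\quad B^c(w,v)=-\int_{\Omega^c}v\,\Delta w,\quad F(v)=\int_\Omega fv,\quad F^c(v)=\int_{\Omega^c}fv.
$$

*Then the solution of the scheme (5.1) satisfies (3.3), with all constants measured in these norms, and*

$$
\varepsilon_{con}(\Omega^c)\le\|\Delta\pi_hu+f\|_{L^2(\Omega^c)}.
$$

*Proof.* The forms are bounded by Cauchy–Schwarz and the continuity of the trace $H^1(\Omega)\to L^2(\Gamma)$. For $w,v\in V_h$, Gaussian decay gives $\int_{\mathbb R^d}\nabla w\cdot\nabla v=-\int_{\mathbb R^d}v\,\Delta w$. Since $\Gamma$ has Lebesgue measure zero, the forms therefore define the scheme (5.1). The equation $-\Delta u=f$ shows that $u\in V(\Omega)$ and $\rho=0$, so Theorem 3.1 applies. The last estimate follows from $r(v)=-\int_{\Omega^c}(\Delta\pi_hu+f)\,v$. $\square$

## 6. Discussion and Conclusions

The quadrature theorem of [1] holds at full strength. The single identity (4.1) replaces the two-factor formula, the induction, both matrix inversion identities, and the determinant calculations of the original proof.

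For the error bound, the result here falls short of the printed statement, as Proposition 5.1 shows it must. The estimate (3.2) holds under the original hypotheses. It reduces to the printed inequality whenever the identity used in the original proof is valid, which includes $\Omega=\mathbb R^d$ and the setting of Corollary 5.2. No claim is made here about uniform bounds on $C_h$, or about the separate decay rates given in [1] for the approximation error and for $\varepsilon_{con}(\Omega^c)$.

## Appendix A: Deferred Proofs and Explicit Constants

### A.1. The Quadrature Theorem

*Proof of Lemma 4.1.* By (2.1), the quadratic polynomial $\log P$ has gradient $\mathbf C^{-1}(\mathbf m-\mathbf x)$. Its Taylor expansion at $\mathbf m$ is therefore

$$
\log P(\mathbf m+\mathbf z)=\log P(\mathbf m)-\tfrac12\mathbf z^\intercal\mathbf C^{-1}\mathbf z.\tag{A.1}
$$

Taking $\mathbf z=\sqrt2\,\mathbf S\mathbf y$ gives (4.1). An affine map has constant Jacobian, so $\mathbf Y=(\sqrt2\,\mathbf S)^{-1}(\mathbf X-\mathbf m)$ has density proportional to $e^{-|\mathbf y|^2}$, hence equal to $\pi^{-d/2}e^{-|\mathbf y|^2}$. Thus $\sqrt2\,\mathbf Y$ is standard normal and $\mathbf X\sim\mathcal N(\mathbf m,\mathbf C)$. $\square$

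*Proof of Theorem 4.3.* Let $\mathbf q(\mathbf x)=\bigotimes_{b=1}^\beta\mathbf C_b^{-1}(\mathbf m_b-\mathbf x)$, whose entries are polynomials of degree at most $\beta$. By (2.1), the integrand defining $\mathbf I^{\alpha,\beta}$ is $P\mathbf q$. Hence

$$
\mathbf I^{\alpha,\beta}=Z\,\mathbb E[\mathbf q(\mathbf X)]=Z\,\pi^{-d/2}\int_{\mathbb R^d}\mathbf q(\mathbf m+\sqrt2\,\mathbf S\mathbf y)\,e^{-|\mathbf y|^2}\,d\mathbf y.
$$

Applying the quadrature rule to the last integral gives (4.3). For (4.2), Definition 4.2 gives $\mathbf q(\mathbf X)=\big(\bigotimes_b\mathbf C_b^{-1}\big)\times_E\bigotimes_b(\mathbf m_b-\mathbf X)$. Multiply out the last product. The term that takes $\mathbf m_b$ for $b\in J$ and $-\mathbf X$ for $b\notin J$ has expectation $(-1)^{\beta-|J|}\mathbf K_J$. Summing over $J$ gives (4.2). $\square$

### A.2. The Values of $Z$ and $\mathbf M^k$

Nothing in this subsection is used above.

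The constant $Z$ can be read off from one value of $P$, in the manner of [4]. Integrating (4.1) gives $Z=(2\pi)^{d/2}(\det\mathbf C)^{1/2}P(\mathbf m)$. Taking $\mathbf z=-\mathbf m$ in (A.1) gives $P(\mathbf m)=P(\mathbf 0)\exp(\frac12\mathbf m^\intercal\mathbf C^{-1}\mathbf m)$. Since $P(\mathbf 0)=\prod_\ell\phi_\ell(\mathbf 0)$,

$$
Z=(2\pi)^{-\frac{(n-1)d}{2}}\left(\frac{\det\mathbf C}{\prod_\ell\det\mathbf C_\ell}\right)^{1/2}\exp\left(-\frac12\Big(\sum_\ell\mathbf m_\ell^\intercal\mathbf C_\ell^{-1}\mathbf m_\ell-\mathbf m^\intercal\mathbf C^{-1}\mathbf m\Big)\right).
$$

Together with Lemma 4.1, this is all of [1, Lemma 5.1].

The moments follow from the usual Gaussian integration by parts (cf. [3, Lemma 2.1.4]). By (2.1), $(\mathbf x-\mathbf m)P=-\mathbf C\nabla P$. Multiply component $s_1$ of this identity by $x_{s_2}\cdots x_{s_k}$ and integrate by parts. The result is

$$
M^k_{s_1\dots s_k}=m_{s_1}M^{k-1}_{s_2\dots s_k}+\sum_{b=2}^kC_{s_1s_b}\,M^{k-2}_{s_2\dots\widehat{s_b}\dots s_k},\qquad M^0=1,
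$$

where the hat marks an omitted index. Iterating expresses $M^k_{s_1\dots s_k}$ as a sum over the partitions of $\{1,\dots,k\}$ into singletons and pairs. Each singleton $\{a\}$ contributes a factor $m_{s_a}$, and each pair $\{a,b\}$ contributes a factor $C_{s_as_b}$. This is the noncentered form of Isserlis' formula [8], and it is the moment formula quoted in the appendix of [1].
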